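# A short proof of the correspondence between directed binary hierarchies and directed ultrametrics

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lerman and Kuntz related two structures on a finite set: complete binary directed hierarchies with a positive, strictly increasing valuation, and directed ultrametrics. The correspondence is bijective when dissimilarities taken against the direction of the order are set to infinity. We give a short, self-contained proof. Each structure on at least two elements is obtained, in exactly one way, by joining two smaller structures of the same kind. For an ultrametric, the two parts are read from the first row of its matrix. One induction then gives the total order, the ultrametric and the bijection. The correctness of the Lerman–Kuntz algorithm follows from the same decomposition.

**Key-words:** Directed hierarchies, Ultrametric spaces, Hierarchical classification, Bijection theorem

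## 1 Introduction

A hierarchical classification of a finite set can be described either by its nested classes and their levels or by an ultrametric distance [1, 5, 7]. Both descriptions are symmetrical: when two classes merge, neither comes first. For association rules, where a premise must be distinguished from a conclusion, this is unsuitable, and Gras and Kuntz [3] studied hierarchies in which each merger has a direction.

Lerman and Kuntz [8] axiomatized these hierarchies as sets of *directed forks* and introduced the matching notion of *directed ultrametric*. Their main result (Theorems 4 and 5 of [8]) is the correspondence between the two. In one direction, they follow chains of forks to separate each pair of elements, prove that the resulting relation is a total order, and then examine triangles. In the other, they decompose the space along all the circles centered at its first element, repeat this in every annulus, and check the forks produced at different steps against each other. Our numbering and comparisons refer to the report [8]; we have not consulted the journal version [9].

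In this paper we prove the correspondence for every finite set by considering only the top fork. Splitting an ultrametric at its extreme value is an old idea. It underlies the block forms of ultrametric matrices, both symmetrical (Nabben and Varga [11]) and asymmetrical (McDonald et al. [10]), as well as Vuillemin's Cartesian trees [13] and the tree representations in [4, 12]. The closest symmetrical statement is due to Dovgoshey, Petrov and Teichert [2, Proposition 2.8]: the tree of a finite ultrametric space is strictly binary exactly when no triangle is equilateral. Measuring from the first element is the "attraction center" idea of [8].

The simplification comes from restating the axioms. Completeness of a hierarchy becomes one condition, inherited by both sides of the top fork. The ultrametric axioms become one rule for triangles, and this rule, applied at the first element alone, produces the top fork with its orientation. No earlier result is used in the proofs.

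Section 2 decomposes hierarchies and section 3 decomposes ultrametrics. Section 4 deduces the bijection and the correctness of the algorithm of [8]. Section 5 compares the argument with the other available routes.

## 2 Directed hierarchies

Throughout, $E$ is a finite non-empty set. The goal of this section is Proposition 1, which takes a complete hierarchy apart at its top fork.

**Definition 1** *A* directed fork *is an ordered pair $(X,Y)$ of disjoint non-empty subsets of $E$. Its* components *are $X$ and $Y$, and its* basis *is $X\cup Y$. A fork is* below *another if its basis is included in a component of the other. A* binary directed hierarchy *is a set $H$ of forks such that any two distinct forks of $H$ either have disjoint bases or lie one below the other. A* valuation *is a map $\nu:H\to(0,\infty)$ such that $\nu(f)<\nu(g)$ whenever $f$ is below $g$.*

**Definition 2** *The* clusters *of $H$ are the singletons of $E$ and the bases of the forks of $H$. The hierarchy is* complete *if every cluster other than $E$ is a component of a fork of $H$.*

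On a one-element set, the empty hierarchy is complete. On larger sets, Definition 2 agrees with the three conditions of [8, Definition 3]:

**Lemma 1** *If $card(E)\ge2$, a binary directed hierarchy is complete if and only if (i) each singleton is a component of exactly one fork, (ii) $E$ is a basis, and (iii) every other basis is a component.*

*Proof:* Conditions (i) and (iii) imply completeness. Conversely, completeness gives (iii) and the existence part of (i). A cluster of largest size cannot be a component, so it is $E$; this gives (ii). Finally, if two distinct forks shared a component $C$, one would be below the other. Its basis, which strictly contains $C$, would then be included in $C$, which is absurd. □

Let $\mathcal H(E)$ be the set of valuated complete binary directed hierarchies on $E$. The *height* of such a hierarchy is its largest value, or $0$ if it is empty. A fork with basis $E$ is called a *cut* of $E$.

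**Definition 3** *Let $(X,Y)$ be a cut of $E$, let $H_X\in\mathcal H(X)$ and $H_Y\in\mathcal H(Y)$, and let $h$ be a real number greater than both heights. The* join *$H_X\vee_hH_Y$ consists of the valuated forks of $H_X$ and $H_Y$, together with the fork $(X,Y)$ of value $h$.*

**Proposition 1** *Let $card(E)\ge2$. Every join belongs to $\mathcal H(E)$, and every member of $\mathcal H(E)$ is a join in exactly one way.*

*Proof:* In a join, the bases of $H_X$ are disjoint from those of $H_Y$, and all these forks are below $(X,Y)$ with values less than $h$. So a join is a valuated hierarchy. A cluster other than $E$ is either $X$ or $Y$, or is already a component in $H_X$ or $H_Y$. So a join is complete.

Conversely, let $H\in\mathcal H(E)$. By Lemma 1 it contains a cut $(X,Y)$, of value $h$ say. Since $E$ meets every basis and is included in no component, every other fork is below $(X,Y)$. Thus this cut is the only one in $H$, and the other forks form valuated hierarchies $H_X$ on $X$ and $H_Y$ on $Y$, of heights less than $h$. This already gives uniqueness.

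A cluster $C\ne X$ of $H_X$ is a component of some fork of $H$. As $C\subsetneq X$, that fork is neither $(X,Y)$ nor a member of $H_Y$, so it belongs to $H_X$. Hence $H_X$ is complete, and likewise $H_Y$. □

## 3 Directed ultrametrics

We now obtain the same decomposition for directed ultrametrics (Proposition 2). The following definition combines Definitions 4 and 5 of [8].

**Definition 4** *Let $<$ be a strict total order on $E$. A* directed ultrametric *compatible with $<$ is a map $d:E\times E\to[0,\infty]$ such that:*

1. *$d(x,x)=0$, and $0<d(x,y)<\infty$ whenever $x<y$;*
2. *$d(x,y)<d(t,z)$ whenever $x<y$ and $z<t$;*
3. *$d(x,z)>\min\{d(x,y),d(y,z)\}$ whenever $x<y<z$;*
4. *whenever $x<y<z$, each of $d(x,y)$, $d(y,z)$, $d(x,z)$ is at most the maximum of the other two.*

**Lemma 2** *Conditions 3 and 4 together are equivalent to the following rule: whenever $x<y<z$,*
$$d(x,y)\ne d(y,z)\quad\text{and}\quad d(x,z)=\max\{d(x,y),d(y,z)\}.\tag{1}$$

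*Proof:* Let $p\le q$ be the numbers $d(x,y)$ and $d(y,z)$ in non-decreasing order, and put $r=d(x,z)$. Conditions 3 and 4 give $p<r\le q$ and $q\le\max\{p,r\}=r$. Hence $p<q=r$, which is (1). Conversely, $p<q=r$ implies both conditions. □

In particular, the inequality of condition 4 for the shortest side is strict. Every directed ultrametric is therefore *strict* in the sense of [8].

The backward values $d(y,x)$, for $x<y$, occur only in condition 2. They may be any values exceeding all the forward ones, so a hierarchy cannot determine them. As in the proof of Theorem 4 of [8], we set them to $\infty$, and we then call $d$ *normalized*. Non-normalized ultrametrics are covered by Corollary 1 below.

Let $\mathcal U(E)$ be the set of normalized directed ultrametrics on $E$, over all total orders. Each one determines its order, since $x<y$ exactly when $0<d(x,y)<\infty$. The *height* of $d$ is its largest finite value.

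**Definition 5** *Let $(X,Y)$ be a cut of $E$, let $d_X\in\mathcal U(X)$ and $d_Y\in\mathcal U(Y)$, and let $h$ be a real number greater than both heights. Order $E$ by placing $X$ before $Y$, each with its own order. The* join *is the map with block matrix*
$$d_X\vee_hd_Y=\begin{pmatrix}d_X&h\\ \infty&d_Y\end{pmatrix},$$
*equal to $h$ on $X\times Y$ and to $\infty$ on $Y\times X$.*

**Proposition 2** *Let $card(E)\ge2$. Every join belongs to $\mathcal U(E)$, and every member of $\mathcal U(E)$ is a join in exactly one way.*

*Proof:* A join plainly satisfies conditions 1 and 2. If a triple $x<y<z$ meets both $X$ and $Y$, then $d(x,z)=h$, one of $d(x,y)$ and $d(y,z)$ equals $h$, and the other is smaller. So (1) holds for these triples, as it does inside $X$ and inside $Y$.

Conversely, let $d\in\mathcal U(E)$. Let $a$ be the first element of $E$ and put $\delta(x)=d(a,x)$. For all $x<y$,
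$$\delta(x)\ne d(x,y)\quad\text{and}\quad\delta(y)=\max\{\delta(x),d(x,y)\}.\tag{2}$$
This is (1) if $x\ne a$, and it follows from $\delta(a)=0$ if $x=a$. Put
$$h=\max\delta,\qquad X=\{x:\delta(x)<h\},\qquad Y=\{y:\delta(y)=h\}.\tag{3}$$
Since $h>0$, both sets are non-empty. By (2), $\delta$ is non-decreasing, so $X$ precedes $Y$. Again by (2), for $x<y$ we have $d(x,y)\le h$, with equality exactly when $\delta(y)=h$ and $\delta(x)\ne h$, that is, when $(x,y)\in X\times Y$. So $d$ is the join, at level $h$, of its restrictions to $X$ and $Y$.

The decomposition is unique because, in any join, $h$ is the height and $X\times Y$ is the set where it is attained. □

## 4 The correspondence between hierarchies and ultrametrics

Propositions 1 and 2 show that the two families are generated by the same rule. It remains to match them.

### 4.1 The bijection theorem

**Theorem 1** *Let $E$ be a finite non-empty set.*

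1. *Let $H\in\mathcal H(E)$, with valuation $\nu$. The sets $X\times Y$, for $(X,Y)\in H$, are pairwise disjoint, and their union is a strict total order on $E$. The map*
$$d_H(x,y)=\begin{cases}0&\text{if }x=y,\\ \nu(X,Y)&\text{if }(x,y)\in X\times Y\text{ with }(X,Y)\in H,\\ \infty&\text{otherwise}\end{cases}$$
*is a normalized directed ultrametric compatible with this order, and it has the same height as $H$.*
2. *The map $H\mapsto d_H$ is a bijection from $\mathcal H(E)$ onto $\mathcal U(E)$.*

*Proof:* We use induction on $card(E)$. For a singleton, the only hierarchy is empty and the only ultrametric is zero. Let $card(E)\ge2$.

By Proposition 1, any $H\in\mathcal H(E)$ is a join $H_X\vee_hH_Y$. Its product sets are those of $H_X$, those of $H_Y$, and $X\times Y$. By induction they are pairwise disjoint, their union is a total order placing $X$ before $Y$, and
$$d_H=d_{H_X}\vee_hd_{H_Y}.\tag{4}$$
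By Proposition 2, $d_H\in\mathcal U(E)$. Both $H$ and $d_H$ have height $h$. This proves assertion 1.

Now let $d\in\mathcal U(E)$, with unique decomposition $d=d_X\vee_hd_Y$. By (4), we have $d_H=d$ if and only if $H=H_X\vee_hH_Y$ for this same cut and level, with $d_{H_X}=d_X$ and $d_{H_Y}=d_Y$. By induction there is exactly one such pair $(H_X,H_Y)$, and its two heights are less than $h$. Its join belongs to $\mathcal H(E)$ by Proposition 1, and is therefore the unique preimage of $d$. □

Every hierarchy admits a valuation, for instance $\nu(X,Y)=card(X\cup Y)$. Assertion 1 and Lemma 2 thus contain Theorems 1 and 4 of [8].

**Corollary 1** *Let $d$ be a directed ultrametric, normalized or not, compatible with a total order $<$ on $E$. There is exactly one $H\in\mathcal H(E)$ such that $x<y$ and $d(x,y)=\nu(X,Y)$ for every $(X,Y)\in H$ and every $(x,y)\in X\times Y$.*

*Proof:* A total order included in another equals it. The requirement therefore says that $d_H$ is the normalization of $d$, and Theorem 1 applies. □

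### 4.2 Algorithmic construction

Theorem 5 of [8] also asserts that this hierarchy is produced by an algorithm, called DH, which we recall.

Let $I$ be an interval of $E$ with first element $a$. Let $0=\eta_0<\dots<\eta_k$ be the values of $d(a,\cdot)$ on $I$, and put $B_j=\{x\in I:d(a,x)\le\eta_j\}$. The *fork decomposition* of $I$ consists of the forks $(B_{j-1},B_j\setminus B_{j-1})$, with values $\eta_j$, for $1\le j\le k$. The algorithm outputs these forks and then treats each right component in the same way, stopping at singletons. Write $DH(I)$ for the resulting set of valuated forks.

**Proposition 3** *For every directed ultrametric $d$ on $E$, the set $DH(E)$ is the hierarchy of Corollary 1.*

*Proof:* The algorithm reads no backward value, so we may assume $d$ normalized. We use induction, the case of a singleton being clear. The last fork in the decomposition of $E$ is the cut $(X,Y)$ of (3), with value $h$. Since $X=B_{k-1}$ also begins with $a$, the preceding forks are exactly the fork decomposition of $X$. Hence $DH(E)$ consists of $DH(X)$, $DH(Y)$ and this cut. By induction and (4), it is the hierarchy $H$ with $d_H=d$. □

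### 4.3 Illustration

On $E=\{x_1<\dots<x_5\}$, consider
$$d=\left(\begin{array}{cc|ccc}0&1&3&3&3\\ \infty&0&3&3&3\\ \hline \infty&\infty&0&2&2\\ \infty&\infty&\infty&0&1\\ \infty&\infty&\infty&\infty&0\end{array}\right).$$
The maximum of the first row gives the cut $(\{x_1,x_2\},\{x_3,x_4,x_5\})$, of value $3$. The first rows of the two diagonal blocks give $(\{x_1\},\{x_2\})$, of value $1$, and $(\{x_3\},\{x_4,x_5\})$, of value $2$. The last fork is $(\{x_4\},\{x_5\})$, of value $1$. As this example shows, forks with disjoint bases may have equal values.

## 5 Conclusion

The correspondence on a finite set rests on two decompositions and one induction. Compared with [8], there are no chains of forks, no separate proofs of antisymmetry, transitivity and totality, and no comparison of forks built at different steps. The algorithm becomes a consequence of the theorem instead of the means of proving it.

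Two other routes can be assembled from the literature, although we know of no written version of either for directed hierarchies.

* One can symmetrize $d$, check that the result is an ultrametric without equilateral triangles, and construct its tree as in [2]. This needs the multipartite structure of the diametral graph, a proof that the tree is binary, and a proof that its classes are intervals that can be oriented.
* One can prove that $d(x,y)$ is the largest dissimilarity between consecutive elements from $x$ to $y$, as in the comb representation [6]. One then shows that this maximum is attained only once in each interval, and constructs the Cartesian tree [13].

Both routes end with a tree, so they still need an argument such as Proposition 1 to reach the axioms for forks. In the present proof, all their metric steps are replaced by the single relation (2), which shows at once that the split has two parts, that these parts are intervals, and that the dissimilarity between them is constant.

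Finally, the proofs only compare values. Theorem 1 therefore remains true when $[0,\infty]$ is replaced by any totally ordered set with distinct least and greatest elements $0$ and $\infty$. This gives an ordinal form of the correspondence, a possibility raised in the conclusion of [8].
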